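# Exact Posterior Concentration and Minimax Precision Matrix Estimation under the Horseshoe-like Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical horseshoe-like posterior is known to concentrate around a $p\times p$ precision matrix with $s$ edges at the rate $\{(p+s)\log p/n\}^{1/2}$, up to an unspecified constant, when $p<n$. We replace this bound by an asymptotic identity for the loss of a posterior draw. The identity gives the exact worst-case radius of the posterior, including its constant and its dependence on the global scale. It covers arbitrary graphs when the radius tends to zero, and graphs of slowly growing degree when $p$ is far larger than $n$. In the same regimes we show that the minimax squared Frobenius risk is asymptotic to $\varepsilon_0^2\{2p+4s\log(p^2/s)\}/n$, where $\varepsilon_0$ bounds the eigenvalues, and we find the corresponding constant for Stein's loss. With a suitable hyperprior, the posterior mean attains both constants without knowledge of $s$. The results use the full Gaussian likelihood and also hold for the graphical horseshoe.

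*Keywords:* exact minimax risk; global-local shrinkage; graphical models; posterior concentration; sparsity.

## 1 Introduction

The zeros of a Gaussian precision matrix encode a conditional independence network, and continuous shrinkage priors allow Bayesian inference on this matrix without a search over graphs. Two such priors are the graphical horseshoe of Li, Craig and Bhadra (2019) and the graphical horseshoe-like prior of Sagar, Banerjee, Datta and Bhadra (2021). For both, Sagar et al. give the Frobenius contraction rate $\{(p+s)\log p/n\}^{1/2}$. They assume that this rate vanishes, that $p=n^b$ with $b<1$, and that the global scale is small and deterministic.

A rate with an unspecified constant does not tell us whether the posterior uses the data efficiently. It also cannot distinguish between global scales that differ by a power of $p$, although such a change can multiply the error by a large factor. We answer both questions by computing the error of the posterior to first order and comparing it with the best error any estimator can achieve.

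### 1.1 Earlier Work and the Present Contribution in Context

The rate above was obtained for the graphical lasso by Rothman et al. (2008) and for a point-mass mixture prior by Banerjee and Ghosal (2015). Cai, Liu and Zhou (2016) found minimax rates over row-sparse classes. Other Bayesian results concern quasi-posteriors (Atchadé, 2019; Zhang, Yao and Ghosh, 2022), the tempered horseshoe posterior (Mai, 2024), and the graphical horseshoe within a nonparametric regression (Ghosh and Deshpande, 2026). These results determine orders of magnitude.

Exact constants are known in simpler models. Donoho et al. (1992) found the minimax constant for sparse normal means, and Ghosh and Chakrabarti (2017) showed that tuned horseshoe-type posterior means attain it. The closest work to ours is Song (2020), also on normal means. There the posterior radius approaches the minimax constant as the tail exponent of the prior density approaches one; the horseshoe has exponent two. Our hyperprior is an exponential version of Song's power of a beta variable. For regression with independent Gaussian covariates, see Su and Candès (2016) and Guo et al. (2024).

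We know of no earlier exact constant for the present problem. Three features separate it from normal means. The Fisher information need not be close to diagonal. The $p$ unpenalized diagonal entries contribute at first order. And for $p\gg n$ the log-likelihood is not uniformly quadratic on Frobenius balls of the relevant radius. The proof handles these by splitting a posterior draw into a core of negligible entropy, a remainder nearly orthogonal to the core, a part supported on few rows, and a diagonal part that can be integrated exactly.

## 2 Formulation of the Prior

Let $X=(X_1,\dots,X_n)$ be independent $\mathcal N_p(0,\Sigma_0)$ vectors. Put $\Omega_0=\Sigma_0^{-1}$, $S=n^{-1}\sum_iX_iX_i^T$ and $N=p(p-1)/2$. Besides the Frobenius norm we use Stein's loss,
$$\mathrm{St}(\Omega,\Omega_0)=\operatorname{tr}(\Omega\Sigma_0)-\log\det(\Omega\Sigma_0)-p .$$

Let $\mathcal M(L)$ be the set of symmetric matrices with eigenvalues in $[L^{-1},L]$. Let $\mathcal U(\varepsilon_0,s,d)$ consist of the matrices in $\mathcal M(\varepsilon_0)$ whose graph has at most $s$ edges and maximum degree at most $d$. Here $1\le d\le p-1$ and $1\le s\le pd/2$. The choice $d=p-1$ gives the class of Sagar et al.

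Fix a probability density $g$ such that, for some positive constants,
$$g(y)\le C_g/y^2\quad(y\ne0),\qquad g(y)\ge c_g/y^2\quad(|y|\ge1),\tag{1}$$
and put $g_\tau(y)=g(y/\tau)/\tau$. Given a probability measure $\nu$, the joint prior is
$$\Pi(d\Omega,d\tau)\propto \mathbf 1_{\mathcal M(L)}(\Omega)\prod_{i<j}g_\tau(\sqrt n\,\omega_{ij})\,d\Omega\,\nu(d\tau).\tag{2}$$

The horseshoe-like prior with global parameter $a$ is the case $g(y)=\log(1+y^{-2})/(2\pi)$, $\tau=(na)^{1/2}$. The horseshoe density also satisfies (1), since it lies between positive multiples of $\log(1+4/y^2)$ and $\log(1+2/y^2)$ (Carvalho, Polson and Scott, 2010, Theorem 1).

Throughout, we write
$$\bar\tau=\exp\{-(\log p)^{2/3}\},\qquad \bar s=\max(s,\,p/\log p),\qquad \Lambda=\log(N/\bar s).$$
Since $0\le s\log(\bar s/s)\le p/\log p$, we have $s\Lambda=s\log(N/s)+o(p)$.

## 3 Theoretical Properties

### 3.1 Posterior Concentration Results

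The results involve a number $\lambda$, the prior cost of one edge, and the effective dimension
$$R=p+s\lambda .$$

**Assumption 1.** The constants $1<\varepsilon_0<L$ are fixed, $\Omega_0\in\mathcal U(\varepsilon_0,s,d)$, $p\to\infty$ and $\log p=o(n)$.

**Assumption 2.** For a fixed $\gamma\in(0,1)$, one of the following holds.

- **(F)** The scale $\tau\le\bar\tau$ is deterministic, $\lambda=\log(1/\tau)$, and $N\tau^\gamma=o(R)$.
- **(H)** Under $\nu$, the variable $N\tau^\gamma$ is standard exponential, conditioned on $\tau\le\bar\tau$. Further, $s\le N\bar\tau$ and $\lambda=\Lambda/\gamma$.

**Assumption 3.** Either **(A)** $R=o(n)$, or **(B)** $d^j\lambda=o(n)$ for every fixed $j$.

The eigenvalue conditions are those of Sagar et al. Case (F) allows $\tau=p^{-b}$ whenever $p^{2-b}\le(p+s)p^{-c}$ for some $c>0$, so every $b>1$ is allowed. Proposition 3 shows that this restriction is nearly necessary. The prior in (H) does not depend on $s$, and it covers every $s\le p^{2-c}$.

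Case (A) places no restriction on the shape of the graph. Case (B) permits $p\gg n$. Under (H), it holds for bounded degree with $\log p=o(n)$, and for $d=n^{o(1)}$ with $\log p\le n^{1-c}$. In case (B) the total loss may diverge, while the loss per row vanishes.

The graph selected by a draw $\Omega$ consists of the pairs $i<j$ with $|\omega_{ij}|\ge n^{-1/2}$. Let $k(\Omega)$ be its number of edges. Define
$$\mathcal E(\Omega_0)=\min_{\Theta=\Theta^T}\Big[\frac n4\big\|\Sigma_0^{1/2}(\Theta-\Omega_0)\Sigma_0^{1/2}\big\|_F^2+\lambda\,\#\{i<j:\Theta_{ij}\neq0\}\Big].$$
This quantity is deterministic. Taking $\Theta=\Omega_0$ shows that $\mathcal E(\Omega_0)\le s\lambda$.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every $\eta>0$.*

*(a) Uniformly over $\Omega_0\in\mathcal U(\varepsilon_0,s,d)$,*
$$\mathbb E_0\,\Pi\Big\{\Big|\frac n2\mathrm{St}(\Omega,\Omega_0)+\lambda k(\Omega)-p-\mathcal E(\Omega_0)\Big|>\eta R\ \Big|\ X\Big\}\to0 .$$

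*(b) Uniformly over the same class,*
$$\mathbb E_0\,\Pi\Big\{\|\Omega-\Omega_0\|_F^2>(1+\eta)\frac{4\varepsilon_0^2(p+s\lambda)}n\ \Big|\ X\Big\}\to0 .$$

*(c) The radius in (b) is exact: for some sequence $\Omega_0\in\mathcal U(\varepsilon_0,s,d)$,*
$$\mathbb E_0\,\Pi\Big\{\|\Omega-\Omega_0\|_F^2<(1-\eta)\frac{4\varepsilon_0^2(p+s\lambda)}n\ \Big|\ X\Big\}\to0 .$$

The proof is in Appendix A.2. For $a^{1/2}=n^{-1/2}p^{-b}$ as above, the squared radius is $4\varepsilon_0^2(p+bs\log p)/n$. Thus the diagonal costs no logarithm, and the cost of the edges is proportional to $b$. The theorem also has a consequence for edge selection.

**Corollary 2.** *Under Assumptions 1–3, suppose that every edge satisfies $\omega_{0,ij}^2\ge(1+\eta)2\varepsilon_0^2\lambda/n$ for a fixed $\eta>0$. Then the number of false and missed edges of a posterior draw, divided by $R/\lambda$, tends to zero in probability. Under (H), $R/\lambda=O(\bar s)$.*

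The next result describes what happens when the global scale is too large.

**Proposition 3.** *Suppose that Assumption 1 holds, $\tau\le1$ is deterministic, $s\le N/2$ and $1\le B_n=o(n)$. There is a constant $C$ such that, for large $n$ and every data set,*
$$\Pi\{n\|\Omega-\Omega_0\|_F^2\le B_n\mid X\}\le CB_n/(N\tau).$$

Both results are proved in Supplementary Section S.2.

Theorem 4.6 in the arXiv version of Sagar et al. assumes only $\tau<p^{-b_1}$ for some $b_1>0$. This condition needs tightening on both sides. By Proposition 3, their rate fails if $N\tau\gg(p+s)\log p$. By Theorem 1(c), it also fails if $s\ge p$, $\log(1/\tau)\gg\log p$ and $R=o(n)$.

### 3.2 Properties of the Posterior Mean

Let $\hat\Omega$ be the posterior mean.

**Theorem 4.** *(a) Under Assumptions 1–3, uniformly over $\mathcal U(\varepsilon_0,s,d)$,*
$$\mathbb E_0\|\hat\Omega-\Omega_0\|_F^2\le\frac{\varepsilon_0^2\{2p+4\mathcal E(\Omega_0)\}+o(R)}n,\qquad \mathbb E_0\,\mathrm{St}(\hat\Omega,\Omega_0)\le\frac{p+2\mathcal E(\Omega_0)+o(R)}n .$$

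*(b) Suppose that Assumption 1 holds, $s\le N\bar\tau$, and Assumption 3 holds with $\lambda=\Lambda$. Then*
$$\inf_{\tilde\Omega}\sup_{\mathcal U(\varepsilon_0,s,d)}\mathbb E_0\|\tilde\Omega-\Omega_0\|_F^2\sim\varepsilon_0^2\,\frac{2p+4s\log(N/s)}n,$$
$$\inf_{\tilde\Omega}\sup_{\mathcal U(\varepsilon_0,s,d)}\mathbb E_0\,\mathrm{St}(\tilde\Omega,\Omega_0)\sim\frac{p+2s\log(N/s)}n .$$
*Under (H), the maximum risks of $\hat\Omega$ are within a factor $1/\gamma+o(1)$ of these values.*

*(c) Let $\mathcal S_n$ be sets of pairs $(s,d)$ such that the hypotheses of (b) hold along every sequence of their members. There is a sequence $\gamma_n\uparrow1$ for which the posterior mean under (H) attains both minimax constants, uniformly over $(s,d)\in\mathcal S_n$.*

The proof is in Appendix A.3. It also shows that the constant in Corollary 2 is the right one as $\gamma\uparrow1$. If edges with $\omega_{0,ij}^2=(1-\eta)2\varepsilon_0^2\Lambda/n$ are allowed, every procedure makes at least $(1-o(1))s$ errors in expectation in the worst case.

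## 4 Concluding Remarks

We have determined the exact radius of the graphical horseshoe-like posterior and the exact minimax risk, and shown that the posterior mean adapts to that risk. A posterior draw pays twice the minimax price for the diagonal, while its worst-case price for the edges matches the bound for the posterior mean.

Some cases remain outside these results. We retain the eigenvalue restriction in the prior. The half-Cauchy hyperprior is not covered, because the proof needs $\gamma<1$. The sequence $\gamma_n$ in Theorem 4(c) is not explicit, although each fixed $\gamma$ gives an explicit prior. Finally, we do not treat polynomially growing degrees when $R$ is at least of order $n$.

# Appendix

## A.1 Notations and Preliminaries

It suffices to consider an arbitrary sequence $\Omega_0$ in the class, and large $n$. Constants $c,C$ may depend on $\varepsilon_0,L,g,\gamma$ and on a fixed constant $M$. Terms written $o(\cdot)$ are deterministic and uniform over the matrices concerned.

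**Coordinates.** We identify a symmetric matrix $x$ with the vector of its entries $x_e$, $e=(i,j)$, $i\le j$. The dot product, the Euclidean norm $|x|$, the norms $\|x\|_1,\|x\|_\infty$ and the support size $\|x\|_0$ refer to this vector. The diagonal and off-diagonal parts are $x^+$ and $x^-$.

A matrix is *small* if its operator norm is $o(\sqrt n)$. We write $\|x\|_\star$ for the operator norm of the matrix with entries $|x_{ij}|+\mathbf 1(x_{ij}\ne0)$. It dominates $\|x\|_{op}$ and does not increase when entries are set to zero.

Let $T$ be the true edge set. Its adjacency matrix has operator norm at most $\min(d,\sqrt{2s})$, and Assumption 3 gives
$$\min(d,\sqrt{2s})\,\sqrt\lambda=o(\sqrt n).\tag{3}$$

Put $u=C_0\sqrt{\log p}$, with $C_0$ large, and $t=(\log p)^{3/5}$. Then $u\ll t\ll\log(1/\bar\tau)\le\lambda$. Define
$$\rho(v)=u\|v^-\|_1+\sqrt p\,|v^+|.$$
If $\|v\|_\infty\le4$, then $|v|^2\le4\rho(v)$.

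**The likelihood.** Put $\theta=\sqrt n\,\Omega$, $\theta_0=\sqrt n\,\Omega_0$ and $x=\theta-\theta_0$. Let $\mathcal X$ and $\mathcal X_2$ be the convex sets of $x$ corresponding to $\mathcal M(L)$ and $\mathcal M(2L)$. The log-likelihood ratio is $\ell(x)=\xi\cdot x-\psi(x)$, where
$$\xi\cdot x=-\tfrac{\sqrt n}2\operatorname{tr}\{(S-\Sigma_0)x\},\qquad \psi(x)=\tfrac n2\mathrm{St}(\Omega,\Omega_0)=\log \mathbb E_0e^{\xi\cdot x}.$$
The Hessian is $\nabla^2\psi(x)[y,y]=\frac12\operatorname{tr}(\Omega^{-1}y\Omega^{-1}y)$, which lies between $c|y|^2$ and $C|y|^2$ on $\mathcal X_2$. Put
$$\langle x,y\rangle=\tfrac12\operatorname{tr}(\Sigma_0x\Sigma_0y),\qquad Q(x)=\tfrac12\langle x,x\rangle\ge\|x\|_F^2/(4\varepsilon_0^2).\tag{4}$$
Then $\operatorname{Var}(\xi\cdot x)=\langle x,x\rangle$ and $\mathcal E=\min_x\{Q(x)+\lambda\|(\theta_0+x)^-\|_0\}$.

Small matrices belong to $\mathcal X$. If $A$ is small and $A+y\in\mathcal X$, then $y\in\mathcal X_2$ and
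$$\psi(A+y)=Q(A)+\langle A,y\rangle+\psi(y)+o(|A|^2+|y|^2).\tag{5}$$
To see this, apply Taylor's formula with integral remainder at $A$ and at $0$. For $0\le v\le1$, the Hessians at $A+vy$ and $vy$ differ by $o(1)$, as do those at $vA$ and $0$.

Let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto diagonal matrices, and $P^\perp=I-P$. The matrix $P^\perp x$ depends only on $x^-$ and has off-diagonal part $x^-$. Let $z$ be the diagonal matrix with $\langle z,D\rangle=\xi\cdot D$ for all diagonal $D$. Completing the square gives
$$\xi\cdot A-Q(A)=\xi\cdot P^\perp A-Q(P^\perp A)+Q(z)-Q(PA-z).\tag{6}$$
Let $\mathcal N$ be the Gaussian law on diagonal matrices with density $e^{-Q}/v_p$, where $v_p$ is the normalizing constant.

**The prior.** Put $\tau_*=e^{-\lambda}$. Both cases of Assumption 2 give
$$N\tau_*^\gamma=o(R),\qquad \nu[\tau_*/2,\tau_*]\ge e^{-o(R)},\qquad\int e^{N\tau^\gamma/2}\,d\nu\le e^{o(R)},\tag{7}$$
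and, on the support of $\nu$,
$$N\tau^\gamma\le MR\quad\Longrightarrow\quad\log(1/\tau)\ge(1-o(1))\lambda.\tag{8}$$
These are immediate under (F). Under (H), we have $N\tau_*^\gamma=\bar s=o(R)$ and $\tau_*\le\bar\tau$. The interval has mass at least $e^{-2^{-\gamma}\bar s}-e^{-\bar s}\ge e^{-\bar s}$, and the integral is at most $2$. Statement (8) follows from $\log(R/\bar s)\le\log(\log p+\lambda)=o(\lambda)$.

Let $w=\prod_{e\in T}(1+|\theta_{0e}|)^{-2}$ and define
$$d\mu=w^{-1}\prod_{i<j}g_\tau(\theta_{ij})\,dx\,\nu(d\tau),\qquad Z=\int_{\mathcal X}e^\ell\,d\mu .$$
The posterior is $\mathbf 1_{\mathcal X}e^\ell d\mu/Z$. We write $\mathbb P,\mathbb E$ for the joint law of the data and a posterior draw $(x,\tau)$.

**Rounding.** Let $[\,\cdot\,]$ denote entrywise rounding toward zero. Define the integer matrix $m=m(x)$ and the number $r=r(x)$ by
$$m^-=[\theta^-]-[\theta_0^-],\qquad m^+=[x^+],\qquad r=\sum_{e\notin T}|x^-_e|\,\mathbf 1(|x^-_e|<1).$$
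For an integer matrix $m$, put $k(m)=\|m^-+[\theta_0^-]\|_0$. Then $k=k(m(x))$ equals $k(\Omega)$, and
$$\|x-m\|_\infty\le2,\qquad\|x^--m^-\|_1\le r+k+2s.\tag{9}$$
Finally, put
$$\Phi(x,\tau)=|m|^2+tr+k\log(1/\tau)+N\tau^\gamma,$$
so that $|x|^2\le C(\Phi+R)$.

Let $\alpha=(1+\gamma)/2$ and let $c_1$ be the constant in Lemma S.1. Fix $0<\kappa\le\min(c_1/4,1/8)$ with $\alpha(1-2\kappa)>\gamma$.

## A.2 Proof of Theorem 1

We use the lemmas of Supplementary Section S.1, which depend only on Appendix A.1. By Lemma S.6, there is a constant $M$ with $\mathbb P(\Phi>MR)\to0$.

**(i) Decomposing a draw.** Let $x\in\mathcal X$ and $\Phi(x,\tau)\le MR$. By (8), $k\le CR/\lambda$. Put $\tilde x=m^-+x^+$. By (9),
$$\rho(x-\tilde x)=o(R),\qquad|\tilde x|^2+\lambda\|\tilde x^-\|_0\le CR.$$

Write $\tilde x=A'+B$ by Lemma S.3, and put $b=[B]$ and $A=\tilde x-b$. The matrix $A-A'$ is diagonal, with $o(R/\lambda)$ nonzero entries, each of modulus below one. Hence $A$ is small and $\langle A,b\rangle=o(R)$.

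The matrix $A^-$ belongs to the set $\mathcal A$ of Lemma S.4, with the constant enlarged if necessary. Write $A^-=h+f$ by that lemma, with $h\in\mathcal H$. Then $m^-=h+f+b^-$, and the three supports are disjoint. Since $f$ vanishes on $T$, and $b$ has only $o(R/\lambda)$ nonzero entries on $T$ or on the diagonal,
$$k=k(h)+\|f\|_0+\|b\|_0+o(R/\lambda).\tag{10}$$

Define
$$U=PA-z,\qquad H(h)=Q(P^\perp h)+\lambda k(h),$$
$$F=|H(h)-\mathcal E|+|f|^2+|b|^2+\lambda\|f\|_0+\lambda\|b\|_0 .$$
For fixed $(h,f,b)$, the map $x^+\mapsto U$ is a translation. Inserting $P^\perp(h+[\theta_0^-]-\theta_0^-)$ in the definition of $\mathcal E$, and using $|[\theta_0^-]-\theta_0^-|^2\le s=o(R)$, we obtain
$$H(h)\ge\mathcal E-o(R).\tag{11}$$

**(ii) Bounding the posterior.** Take $V$ from Lemma S.1 and $f^\circ,h^\circ$ from Lemma S.4. Put
$$W_1=\sum_{f\in\mathcal A}V(f^\circ)e^{-c_1|f|^2/2-(1-\kappa)\lambda\|f\|_0},\qquad W_2=\sum_{b}V(b)e^{-c_1|b|^2/2-(1-\kappa)\lambda\|b\|_0},$$
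where $b$ ranges over all symmetric integer matrices. Subadditivity of $y\mapsto y^\alpha$ and (7) give
$$\mathbb E_0W_i^\alpha\le(1+C\tau_*^\gamma)^{N+p}=e^{o(R)}.$$

Each $h^\circ$ is small and has $|h^\circ|^2\le CR$. By Lemma S.1(a), for fixed $\eta>0$,
$$\mathbb P_0\Big(\max_{h\in\mathcal H}|\xi\cdot h^\circ|>\eta R\Big)\le2e^{o(R)-c\eta^2R}\to0 .$$

Together with Lemmas S.1 and S.5, these bounds provide events of probability tending to one on which
$$Y+|Q(z)-p/2|+(\log W_1)_++(\log W_2)_++\max_{h\in\mathcal H}|\xi\cdot h^\circ|=o(R)$$
and $Z\ge v_pe^{p/2-\mathcal E-o(R)}$. We work on these events. There $|\xi^+|^2\le CQ(z)\le CR$. Since $h^\circ-P^\perp h$ and $f^\circ-P^\perp f$ are diagonal with norm $o(\sqrt R)$, it follows, using (5), that
$$\xi\cdot P^\perp h=o(R),\qquad\xi\cdot P^\perp f-Q(P^\perp f)=\ell(f^\circ)+o(R).$$

Put $y=x-A=b+(x-\tilde x)$. Then $y\in\mathcal X_2$, $\|y-b\|_\infty\le2$ and $\langle A,y\rangle=o(R)$. Apply (5), (6) and $\langle P^\perp h,P^\perp f\rangle=o(R)$, and then Lemma S.1(c) with centers $f^\circ$ and $b$:
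$$\begin{aligned}\ell(x)&=p/2-Q(U)-Q(P^\perp h)+\ell(f^\circ)+\ell(y)+o(R)\\&\le p/2-Q(U)-Q(P^\perp h)+\log\{V(f^\circ)V(b)\}-c_1|f|^2-c_1|b|^2+o(R).\end{aligned}$$

Let $\Gamma$ be a set of diagonal matrices, possibly depending on the data. Fix a triple $(h,f,b)$ and integrate over the points that are assigned this triple and have $U\in\Gamma$. By Lemma S.2, (7) and (8), integration over $(x^-,\tau)$ contributes at most $e^{-\lambda k+o(R)}$. Integration of $e^{-Q(U)}$ over $x^+$ contributes at most $v_p\mathcal N(\Gamma)$. By (10), the integral of $e^\ell$ is therefore at most
$$v_p\,\mathcal N(\Gamma)\,V(f^\circ)V(b)\exp\{p/2-H(h)-c_1(|f|^2+|b|^2)-\lambda(\|f\|_0+\|b\|_0)+o(R)\}.$$

Multiply by $e^{\kappa F}$. By (11), $-H(h)+\kappa|H(h)-\mathcal E|\le-\mathcal E+o(R)$. Summing over triples then produces the factor $\#\mathcal H\cdot W_1W_2\le e^{o(R)}$. Dividing by $Z$ gives
$$\int e^{\kappa F}\,\mathbf 1(\Phi\le MR,\ U\in\Gamma)\,d\Pi(\cdot\mid X)\le e^{o(R)}\mathcal N(\Gamma).\tag{12}$$

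**(iii) Identifying the loss.** Taking $\Gamma$ to be the whole space shows that $F=o_{\mathbb P}(R)$. Next, let $\zeta$ be any data-dependent diagonal matrix with $\langle\zeta,\zeta\rangle\le1$, and take
$$\Gamma=\{D:|Q(D)-p/2|>\eta R\ \text{ or }\ |\langle D,\zeta\rangle|>\eta\sqrt R\},\qquad0<\eta<1 .$$
Under $\mathcal N$, $2Q(D)$ is $\chi_p^2$. Since $R\ge p$, standard tail bounds give $\mathcal N(\Gamma)\le4e^{-c\eta^2R}$.

The squared norms of $x-A$, $P^\perp x-P^\perp h$ and $Px-z-U$ are at most $CF+o(R)$. Thus (10) and (12) yield
$$Q(P^\perp x)+\lambda k=\mathcal E+o_{\mathbb P}(R),\tag{13}$$
$$Q(Px-z)=p/2+o_{\mathbb P}(R),\qquad\langle Px-z,\zeta\rangle^2=o_{\mathbb P}(R),\qquad\Delta(x)^2=o_{\mathbb P}(R).\tag{14}$$
Here $\Delta(x)$ is the Euclidean distance from $x$ to the convex set $\{\|A\|_{op}\le\delta_n\sqrt n+1\}$, with $\delta_n$ from Lemma S.3. The nearest point of this set is small and has norm at most $|x|$. Comparing $x$ with that point gives
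$$|\psi(x)-Q(x)|\le o(|x|^2)+C|x|\Delta(x),\qquad x\in\mathcal X.\tag{15}$$

Take $\zeta=z/\langle z,z\rangle^{1/2}$ in (14). Then
$$Q(Px)=Q(z)+Q(Px-z)+o_{\mathbb P}(R)=p+o_{\mathbb P}(R).$$
Adding (13), we obtain
$$Q(x)+\lambda k=p+\mathcal E+o_{\mathbb P}(R).\tag{16}$$
Part (a) follows from (14)–(16). Part (b) follows from (4), (16) and $\mathcal E\le s\lambda$.

**(iv) Exactness of the radius.** Fix $\varepsilon_1\in(1,\varepsilon_0)$ and $\delta\in(0,1)$. Since $s\le pd/2$, there is a graph with $s$ edges and maximum degree at most $d$. Let $G$ be its adjacency matrix, and set
$$\Omega_0=\varepsilon_1I+\vartheta G/\sqrt n,\qquad\vartheta^2=2(1-\delta)\varepsilon_1^2\lambda .$$
By (3), $\Omega_0$ belongs to the class and $Q(x)=(1+o(1))\|x\|_F^2/(4\varepsilon_1^2)$.

For any $x$, at least $(s-k)_+$ edges have $|x_e|\ge\vartheta-1$. Hence
$$Q(P^\perp x)+\lambda k\ge(1-\delta)s\lambda+\delta\lambda k-o(R).$$
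The choice $\Theta=\varepsilon_1I$ and this inequality show that $\mathcal E=(1-\delta)s\lambda+o(R)$. By (13), $\lambda k=o_{\mathbb P}(R)$. Now (16) gives
$$\|x\|_F^2=4\varepsilon_1^2\{p+(1-\delta)s\lambda\}+o_{\mathbb P}(R).$$
Taking $\varepsilon_1$ close to $\varepsilon_0$ and $\delta$ small proves (c). ∎

## A.3 Proof of Theorem 4

**(i) Risk of the posterior mean.** By Lemmas S.1 and S.6, $|x|^2/R$ and $|z|^2/R$ are uniformly integrable. So (13) and (14) imply
$$\mathbb EQ(P^\perp x)\le\mathcal E+o(R),\qquad\mathbb E\langle Px-z,\zeta\rangle^2=o(R),\qquad\mathbb E\Delta(x)^2=o(R).$$
Let $\hat x$ be the posterior mean of $x$, and let $\zeta$ be the $\langle\cdot,\cdot\rangle$-unit vector in the direction of $P\hat x-z$. Jensen's inequality gives
$$\mathbb E_0Q(P^\perp\hat x)\le\mathcal E+o(R),\qquad\mathbb E_0Q(P\hat x-z)=o(R),\qquad\mathbb E_0\Delta(\hat x)^2=o(R).$$
Since $\mathbb E_0Q(z)=p/2$, we get $\mathbb E_0Q(\hat x)\le p/2+\mathcal E+o(R)$. Part (a) follows from (4) and (15).

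Applying (a) under (H) gives the factor $1/\gamma+o(1)$. Since $\gamma<1$ is arbitrary, the upper bounds in (b) follow.

**(ii) A least favorable prior.** As in Donoho et al. (1992), we place signals just below the detection threshold. Fix $\delta\in(0,1)$ with $\varepsilon_1=\varepsilon_0-3\delta>1$. Let
$$\Omega=D+\vartheta G/\sqrt n,\qquad\vartheta^2=2(1-\delta)\varepsilon_1^2\Lambda .$$
The entries of the diagonal matrix $D$ are independent. They have a fixed smooth density on $[\varepsilon_0-2\delta,\varepsilon_0-\delta]$ that vanishes at the endpoints and has finite Fisher information $I_0$.

Independently, $G$ is drawn from the graphs with at most $s$ edges and maximum degree at most $d$. Its probability is proportional to $q^{|G|}$, where $|G|$ is the number of edges and $q=\Lambda e^{-\Lambda}=\Lambda\bar s/N$. By (3), all eigenvalues of $\Omega$ lie in $[\varepsilon_1,\varepsilon_0]$.

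We claim that $E|G|\sim s$. Fix $\eta\in(0,1)$. A graph with $j\le(1-\eta)s$ edges has at least $\eta p$ vertices of degree below $d$. Since $s=o(N)$, at least $\eta^2N/2$ different edges can be added to it. Double counting gives
$$(j+1)\Pr(|G|=j+1)\ge\tfrac12q\eta^2N\Pr(|G|=j).$$
Summing over $j$ shows that $\Pr\{|G|\le(1-\eta)s\}\le2/(\eta^2\Lambda)\to0$, which proves the claim.

**(iii) The Bayes risk.** Fix a pair $e$ and reveal all other entries of $\Omega$. This can only reduce the Bayes risk for $\omega_e$. The conditional prior odds of $e\in G$ are $q$ or $0$. Let $\pi_e$ be the corresponding posterior probability.

Suppose that $e\in G$. By the Hessian formula, the log-likelihood ratio of $\Omega$ against the matrix with $e$ removed has mean at most $\vartheta^2/(2\varepsilon_1^2)=(1-\delta)\Lambda$ and variance at most $2\Lambda$. By Chebyshev's inequality, $\pi_e\le qe^{(1-\delta/2)\Lambda}=o(1)$ with probability $1-O(1/\Lambda)$. Therefore, uniformly in $e$,
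$$E\{\pi_e(1-\pi_e)\}=E\{\mathbf 1(e\in G)(1-\pi_e)\}\ge(1-o(1))\Pr(e\in G).\tag{17}$$
Each pair appears twice in the Frobenius norm. So the off-diagonal Bayes risk is at least $(2-o(1))s\vartheta^2/n$.

For a diagonal entry, again reveal all other entries. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected data information and the prior information. The data information is $n\{(\Omega^{-1})_{ii}\}^2/2\le n/(2\varepsilon_1^2)$. The risk is thus at least $\{n/(2\varepsilon_1^2)+I_0\}^{-1}$.

The total Bayes risk is consequently at least
$$(1-o(1))\,\varepsilon_1^2\{2p+4(1-\delta)s\Lambda\}/n .$$
Letting $\delta\downarrow0$ proves the Frobenius lower bound.

Under Stein's loss the Bayes rule is $\tilde\Omega=\{E(\Omega^{-1}\mid X)\}^{-1}$, whose eigenvalues are at most $\varepsilon_0$. The Hessian formula then gives $\mathrm{St}(\tilde\Omega,\Omega)\ge\|\tilde\Omega-\Omega\|_F^2/(2\varepsilon_0^2)$. This proves the second lower bound.

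The remark on edge selection follows from (17) and $\min(\pi_e,1-\pi_e)\ge\pi_e(1-\pi_e)$, since (17) remains valid for smaller $\vartheta$.

**(iv) Adaptation.** Let $\gamma=1-1/j$ with $j\ge2$. Part (b) holds along every sequence in $\mathcal S_n$, and hence uniformly over $\mathcal S_n$. Choose increasing $n_j$ such that both risk ratios are at most $1/\gamma+1/j$ throughout $\mathcal S_n$ for $n\ge n_j$. Setting $\gamma_n=1-1/j$ for $n_j\le n<n_{j+1}$ proves (c). ∎

# Supplementary Material

## S.1 Auxiliary Lemmas

**Lemma S.1 (likelihood bounds).**

*(a) For deterministic $y\ne0$ and $v>0$,*
$$\mathbb P_0(|\xi\cdot y|>v)\le2\exp\{-c\min(v^2/|y|^2,\ v\sqrt n/\|y\|_{op})\}.$$
*Also $\mathbb E_0Q(z)=p/2$, $\mathbb E_0|Q(z)-p/2|=o(p)$ and $\mathbb P_0(\|z\|_\infty>u)\to0$.*

*(b) There is a random variable $Y\ge0$ with $\mathbb E_0Y=o(p)$ such that $|\xi\cdot v|\le C\rho(v)+Y$ for all matrices with $\|v\|_\infty\le4$.*

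*(c) There is $c_1>0$ such that, for each deterministic symmetric $m$, some random variable $V(m)>0$ satisfies $\mathbb E_0V(m)^\alpha\le1$ and*
$$\ell(x)\le\log V(m)-c_1|m|^2+C\rho(x-m)+Y$$
*for all $x\in\mathcal X_2$ with $\|x-m\|_\infty\le2$.*

*Proof.* (a) We have $\psi(\sigma y)\le C\sigma^2|y|^2$ when $|\sigma|\|y\|_{op}\le c\sqrt n$. Chernoff's bound gives the first claim. Each entry of $z$ has the form $\xi\cdot y$ with $|y|\le C$, so a union bound gives the last.

In a $\langle\cdot,\cdot\rangle$-orthonormal basis of the diagonal matrices, $z$ has coordinate vector $n^{-1/2}\sum_iZ_i$. The $Z_i$ are i.i.d., centered and have identity covariance. Their coordinates are centered Gaussian quadratic forms of unit variance, so they have bounded fourth moments. Hence $\mathbb E_0\,2Q(z)=p$ and
$$\operatorname{Var}\{2Q(z)\}\le n^{-1}\mathbb E_0|Z_1|^4+2p\le Cp^2/n+2p=o(p^2).$$

(b) Take
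$$Y=4\sum_{i<j}(|\xi_{ij}|-u)_++4\sqrt p\,(|\xi^+|-C\sqrt p)_+ .$$
For large $C_0$, the first term has bounded mean by (a) and $\log p=o(n)$. For large $C$, the second has mean $o(p)$ by (a), because $|\xi^+|^2$ is at most a constant times $Q(z)$.

(c) If no such $x$ exists, put $V(m)=1$. Otherwise let $x'$ minimize $\rho(x-m)$ over this compact set. By strong convexity,
$$\mathbb E_0e^{\alpha\ell(x')}=e^{\psi(\alpha x')-\alpha\psi(x')}\le e^{-\alpha c_0|x'|^2}$$
for a constant $c_0>0$. Put $V(m)=\exp\{\ell(x')+c_0|x'|^2\}$.

For admissible $x$, write $\rho=\rho(x-m)$. Then $\rho(x-x')\le2\rho$, both $|x|$ and $|x'|$ are at most $|m|+2\sqrt\rho$, and $|x'|^2\ge|m|^2/2-4\rho$. By (b) and the Hessian bound,
$$\ell(x)\le\log V(m)-c_0|m|^2/2+C|m|\sqrt\rho+C\rho+Y.$$
Young's inequality completes the proof with $c_1=c_0/4$. ∎

**Lemma S.2 (prior mass of a cell).** *For $\tau\le\bar\tau$ and an off-diagonal integer matrix $m$,*
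$$w^{-1}\int_{m(x)^-=m}e^{tr(x)}\prod_{i<j}g_\tau(\theta_{ij})\,dx^-\le\tau^{k(m)}\exp\{C(k(m)+s)+2\sqrt s\,|m|+N\tau^\gamma/8\}.$$

*Proof.* The integral factorizes. By (1), a coordinate $e\notin T$ with $m_e=0$ contributes at most
$$1+e^t\int_{-1}^1|y|g_\tau(y)\,dy\le1+Ce^t\tau\log(1/\tau)\le1+\tau^\gamma/8 .$$
A coordinate with $[\theta_e]=j\ne0$ contributes at most $C\tau(1+|j|)^{-2}$.

For $e\in T$ and any $j$, we have $1+|\theta_{0e}|\le2(1+|j|)(1+|m_e|)$. Including its factor from $w^{-1}$, such a coordinate contributes at most $C\tau^{\mathbf 1(j\ne0)}(1+|m_e|)^2$. Finally, $\prod_{e\in T}(1+|m_e|)^2\le e^{2\sqrt s|m|}$. ∎

**Lemma S.3 (removing heavy rows).** *For fixed $M$ there is $\delta_n\to0$ with the following property. Every $x$ with $|x|^2+\lambda\|x^-\|_0\le MR$ can be written as $x=A+B$, with disjoint supports, such that:*

- *$\|A\|_\star\le\delta_n\sqrt n$ and $|\langle A,B\rangle|\le\delta_nR$;*
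- *$B$ has at most $\delta_nR/\lambda$ nonzero entries on $T$ or on the diagonal.*

*Proof.* In case (A), take $B=0$, since $\|x\|_\star\le C\sqrt R$.

In case (B), let $J\to\infty$ so slowly that $(Jd)^{3^J}\lambda=o(n)$. Put $d_1=Jd$ and $d_{j+1}=d_j^3$. Give row $i$ the weight
$$\beta_i=\lambda^{-1}\sum_lx_{il}^2+\#\{l\ne i:x_{il}\ne0\}.$$
The weights sum to at most $2MR/\lambda$. So $I_j=\{i:\beta_i>d_j\}$ has at most $2MR/(\lambda d_j)$ elements.

Let $B_j$ be the part of $x$ lying in a row or column indexed by $I_j$, and let $A_j=x-B_j$. Bounding row sums by Cauchy–Schwarz gives $\|A_j\|_\star\le4d_j\sqrt\lambda$, which is $o(\sqrt n)$ uniformly for $j\le J$. Since $B_{j+1}$ has rank at most $2\#I_{j+1}$,
$$|\langle A_j,B_{j+1}\rangle|\le C\|A_j\|_{op}(\#I_{j+1})^{1/2}|x|\le CRd_j/\sqrt{d_{j+1}}\le CR/\sqrt J .$$

The matrices $B_j-B_{j+1}$ have disjoint supports. Take the first $j\le J$ with $|B_j-B_{j+1}|^2\le MR/J$. For this $j$, $|\langle A_j,B_j\rangle|\le CR/\sqrt J$. The number of true edges and diagonal positions meeting $I_j$ is at most $(d+1)\#I_j\le4MR/(\lambda J)$. ∎

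The next proof borrows two ideas from combinatorics: the fingerprint counting of Kleitman and Winston (1982) and the energy increment of Frieze and Kannan (1999).

**Lemma S.4 (a core of small entropy).** *Fix $M$ and $\delta_n\to0$. Let $\mathcal A$ be the set of off-diagonal integer matrices $m$ with $|m|^2+\lambda\|m\|_0\le MR$ and $\|m\|_\star\le\delta_n\sqrt n$.*

*(a) There is a deterministic $\mathcal H\subset\mathcal A$ with $\log\#\mathcal H=o(R)$ such that each $m\in\mathcal A$ equals $h+f$, with $h\in\mathcal H$ and $f\in\mathcal A$. The supports are disjoint, $f$ vanishes on $T$, and $|\langle P^\perp h,P^\perp f\rangle|=o(R)$.*

*(b) For each $m\in\mathcal A$ there is a small deterministic matrix $m^\circ$ with off-diagonal part $m$ and $|m^\circ-P^\perp m|=o(\sqrt R)$.*

*Proof.* (a) Define the off-diagonal matrix $\varphi(h)$ by requiring $\varphi(h)\cdot f=\langle P^\perp h,P^\perp f\rangle$ for all off-diagonal $f$. Then $|\varphi(h)|\le C|h|$. Starting from $T_0=T$, let $h_j$ be the restriction of $m$ to $T_j$, and put
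$$T_{j+1}=T_j\cup\{e:|\varphi(h_j)_e|>1\}.$$
Each step adds at most $CR$ coordinates.

Let $J=\lceil\lambda^{1/4}\rceil$. The increments $h_{j+1}-h_j$ have disjoint supports. Take the first $j<J$ with $|h_{j+1}-h_j|^2\le MR/J$, and put $h=h_j$, $f=m-h$. By Cauchy–Schwarz, $\|m\|_1\le MR/\sqrt\lambda$. Therefore
$$|\varphi(h)\cdot f|\le C|h|\,|h_{j+1}-h_j|+\|m\|_1\le CR\lambda^{-1/4}.$$

It remains to count the possible cores. On a given set of at most $CR$ coordinates, the number of integer vectors of $\ell_1$ norm at most $MR/\sqrt\lambda$ is at most
$$\lambda^{MR/\sqrt\lambda}\Big(\sum_{i\in\mathbb Z}\lambda^{-|i|}\Big)^{CR}\le\exp(CR\lambda^{-1/2}\log\lambda).$$
The pair $(T_j,h_j)$ determines $T_{j+1}$. So this bound applies to the number of choices of $h_0$ and of each subsequent increment. Altogether $\log\#\mathcal H\le CR\lambda^{-1/4}\log\lambda=o(R)$.

(b) Let $K$ have entries $(\Sigma_0)_{ij}^2$. The diagonal of $Pm$ is the vector $K^{-1}\operatorname{diag}(\Sigma_0m\Sigma_0)$. As a principal submatrix of $\Sigma_0\otimes\Sigma_0$, the matrix $K$ has eigenvalues in $[\varepsilon_0^{-2},\varepsilon_0^2]$. Its row sums are at most $\varepsilon_0^2$.

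Define $P_lm$ by replacing $K^{-1}$ with $\varepsilon_0^{-2}\sum_{0\le j<l}(I-\varepsilon_0^{-2}K)^j$. Then
$$|Pm-P_lm|\le C(1-\varepsilon_0^{-4})^l|m|,\qquad\|P_lm\|_{op}\le C2^l\|m\|_{op}.$$
Let $l\to\infty$ with $2^l\delta_n\to0$, and put $m^\circ=m-P_lm$. ∎

**Lemma S.5 (the normalizing constant).** *We have $\log Z\ge-CR-Y$ and*
$$\log Z\ge\log v_p+p/2-\mathcal E-o_{\mathbb P}(R).$$

*Proof.* Let $A$ be deterministic, with $|A|^2\le CR$ and $\|A\|_\star=o(\sqrt n)$. Suppose that the support $T_A$ of $(\theta_0+A)^-$ has at most $CR/\lambda$ elements. Let $\mathcal V$ be the set of off-diagonal $v$ such that:

- $v_e\operatorname{sign}(\theta_0+A)_e\in[1,2]$ for $e\in T_A$;
- $|v_e|\le1$ for $e\notin T_A$;
- in each row, the moduli of the entries outside $T_A$ sum to at most $R/(p\lambda)$.

For $v\in\mathcal V$, we have $\rho(v)=o(R)$ and
$$\|v\|_{op}\le2\|A\|_\star+2\min(d,\sqrt{2s})+1+s/p .$$
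Since $s/p\le\min(d,\sqrt s)$, (3) shows that $v$ is small.

Let $\tau\in[\tau_*/2,\tau_*]$. By (1), the first condition has prior probability at least
$$w\,(c\tau)^{\#T_A}\prod_{e\in T_A}(1+|A_e|)^{-2}\ge w\,e^{-\lambda\#T_A-o(R)},$$
because $\sum_{e\in T_A}|A_e|\le CR/\sqrt\lambda$. The second condition has probability at least $(1-C\tau)^N=e^{-o(R)}$.

Given the second condition, the $|v_e|$ with $e\notin T_A$ are independent, with means at most $C\tau\log(1/\tau)\le\tau_*^\gamma/\lambda$. By Markov's inequality, each row fails the third condition with probability at most $p^2\tau_*^\gamma/R=o(1)$. Decreasing events of independent variables are positively correlated (Harris, 1960). So all rows satisfy it with probability at least $e^{-o(p)}$.

By (7), the off-diagonal set $A^-+\mathcal V$ therefore has $\mu$-mass at least $e^{-\lambda\#T_A-o(R)}$.

For the first claim, take $A=0$ and integrate over $x=v+D$, with $D$ diagonal and $\|D\|_\infty\le1$. These points lie in $\mathcal X$, and $\ell(x)\ge-CR-Y$ by Lemma S.1(b).

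For the second claim, let $x^*$ attain $\mathcal E$. Then $|x^*|^2+\lambda\|(x^*)^-\|_0\le CR$. Split $x^*=A+B$ by Lemma S.3. We have $Q(A)\le Q(x^*)+o(R)$. Removing $B$ can create a nonzero entry of $(\theta_0+x^*)^-$ only on $T\cap\operatorname{supp}B$. Hence
$$Q(A)+\lambda\#T_A\le\mathcal E+o(R).$$

Integrate over $x=A+z+D+v$, where $v\in\mathcal V$ and the diagonal matrix $D$ satisfies
$$\|D\|_\infty\le u,\qquad Q(D)\le p,\qquad\langle PA,D\rangle\le0 .$$
By Gaussian tail bounds and symmetry, this set of $D$ has $\mathcal N$-probability at least $1/4$. With probability tending to one, $\|z\|_\infty\le u$ and $Q(z)\le p$. Then all these $x$ are small and have $|x|^2\le CR$. By (5), (6) and Lemma S.1(b),
$$\begin{aligned}\ell(x)&\ge\xi\cdot P^\perp A-Q(P^\perp A)+Q(z)-Q(PA+D)-Y-o(R)\\&\ge p/2-Q(A)-Q(D)-o_{\mathbb P}(R).\end{aligned}$$
Here we used that $\xi\cdot P^\perp A$ has variance $O(R)$. Integration proves the claim. ∎

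The last lemma uses fractional moments of sums of prior masses, in the manner of Walker, Lijoi and Prünster (2007).

**Lemma S.6 (localization).** *There is a constant $M$ such that $\mathbb E\{\Phi\,\mathbf 1(\Phi>MR)\}=o(R)$.*

*Proof.* On the cell $\{m(x)=m\}$, apply Lemma S.1(c) with $\rho(x-m)\le u(r+k+2s)+p$. The diagonal part of the cell has volume at most $2^p$. Integrate by Lemma S.2, using
$$Cu+\kappa t\le t,\qquad e^{Cu}\le\tau^{-\kappa},\qquad2\sqrt s\,|m|\le c_1|m|^2/4+Cs .$$
This gives
$$\int_{\mathcal X}e^{\ell+\kappa\Phi}d\mu\le e^{CR+Y}\sum_mV(m)e^{-c_1|m|^2/2}\int\tau^{(1-2\kappa)k(m)}e^{N\tau^\gamma/4}\,d\nu .$$

Let $j\le k(m)$ be the number of nonzero off-diagonal entries of $m$ outside $T$. Put $\beta=\alpha(1-2\kappa)>\gamma$. By (7) and $y^je^{-y}\le j!$, the $\alpha$th power of the last integral is at most
$$e^{o(R)}\sup_{\tau\le\bar\tau}\tau^{\beta j}e^{-\alpha N\tau^\gamma/4}\le e^{o(R)}\,\bar\tau^{(\beta-\gamma)j}\,j!\,\{4/(\alpha N)\}^j .$$
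There are at most $N^j/j!$ choices for these $j$ positions. So the sum over $m$ has $\alpha$th moment at most
$$e^{o(R)}C^{p+s}\sum_{j\ge0}(C\bar\tau^{\beta-\gamma})^j\le e^{CR}.$$

By the first bound in Lemma S.5, there are a constant $M'$ and a variable $W\ge0$ with $\mathbb E_0W^\alpha\le1$ such that
$$\int e^{\kappa\Phi}d\Pi(\cdot\mid X)\le e^{\kappa M'R+2Y}W .$$
Jensen's inequality and $\log(1+W)\le W^\alpha/\alpha$ yield
$$\kappa\,\mathbb E(\Phi-M'R)_+\le\mathbb E_0\log(1+e^{2Y}W)\le2\mathbb E_0Y+1/\alpha=o(R).$$
Take $M=2M'$. ∎

## S.2 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Let $k_-$ and $k_+$ be the numbers of missed and false edges, so that $k=\#T-k_-+k_+$. A missed edge has $|x_e|\ge|\theta_{0e}|-1$. By (4),
$$Q(P^\perp x)\ge|x^-|^2/(2\varepsilon_0^2)\ge(1+\eta/2)\lambda k_- .$$
Since $\mathcal E\le\lambda\#T$, (13) gives $\eta k_-/2+k_+=o_{\mathbb P}(R/\lambda)$.

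Under (H), monotonicity of $y\log(N/y)$ on $(0,N/e)$ gives $\bar s\Lambda\ge(1-o(1))p$. Hence $R/\lambda=O(\bar s)$. ∎

*Proof of Proposition 3.* We may assume that $B_n\le N/4$, since otherwise the bound holds with $C=4$. For $0\le j\le B_n+1$, let $\mathcal K_j$ be the set of $x$ with $|x|^2\le B_n+4j$ and with exactly $j$ off-diagonal entries outside $T$ of modulus at least one. These sets are disjoint and consist of small matrices. Those with $j\le B_n$ cover the ball in the statement.

Let $x\in\mathcal K_j$ with $j\le B_n$, and let $e\notin T$ be an off-diagonal position with $|x_e|<1$. Changing $x_e$ to any value of modulus in $[1,2]$ gives a point of $\mathcal K_{j+1}$.

As a function of $x_e\in[-2,2]$, the log-likelihood is within a constant of an affine function. On one of the intervals $[-2,-1]$ and $[1,2]$, this affine function is at least its maximum over $[-1,1]$. On both intervals $g_\tau\ge c\tau$. Integrating over the other entries gives
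$$\Pi(\mathcal K_{j+1},\,|x_e|\ge1\mid X)\ge c\tau\,\Pi(\mathcal K_j,\,|x_e|<1\mid X).$$
Summing over $e$, and using $N-s-j\ge N/4$, we obtain
$$(j+1)\,\Pi(\mathcal K_{j+1}\mid X)\ge\tfrac14c\tau N\,\Pi(\mathcal K_j\mid X).$$
Summing over $j\le B_n$ completes the proof. ∎

## References

Atchadé, Y. F. (2019). Quasi-Bayesian estimation of large Gaussian graphical models. *J. Multivariate Anal.*

Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *J. Multivariate Anal.*

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika.*

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B.*

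Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica.*

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.*

Ghosh, S. and Deshpande, S. K. (2026). Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.*

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*

Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.*

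Mai, T. T. (2024). Concentration of a sparse Bayesian model with horseshoe prior in estimating high-dimensional precision matrix. *Stat.*

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.*

Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2021). Precision matrix estimation under the horseshoe-like prior–penalty dual. arXiv:2104.10750. Journal version: *Electron. J. Stat.* 18 (2024), 1–46.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.*; arXiv:2004.05307.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.*

Zhang, R., Yao, Y. and Ghosh, M. (2022). Contraction of a quasi-Bayesian model with shrinkage priors in precision matrix estimation. *J. Statist. Plann. Inference.*
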